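\documentclass[fleqn,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Imperfect control for computing transition rates:\\ an exact formula and a sharp bound on the model reduction error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rare transitions in molecular systems are commonly studied through a reduced model in a few collective variables, and the rate of such a model can be wrong by a large factor. Yuan, Shah, Bentz, and Cameron observed numerically that much of this error disappears if the reduced committor is used to control the full system and the rate is computed as a reactive probability divided by a crossover time. We prove that an operator version of this ratio is exact. We consider overdamped and underdamped Langevin dynamics with a bounded, connected, smooth transition region between two sets of positions. Any smooth trial committor with nonzero gradient on the boundary defines two controllers, both depending on position only, and a crossover time operator $\T$. The rate equals the integral of a solution of $\T\psi=1$ against a trial reactive density, and the residual of an approximate solution bounds the rate from both sides. For overdamped dynamics, solving in the space of collective variables gives a lower bound within a factor $1+\Lambda/\lambda$ of the true rate. Here $\lambda$ is the spectral gap on the level sets of the collective variables, and $\Lambda$ is an explicit squared Lipschitz constant of the trial committor. The constant is optimal. The dimension and the barrier height do not otherwise enter, and no orthogonality or weak coupling condition is needed. For one collective variable, we give an explicit finite-time estimator and bound its variance. For underdamped dynamics with friction $\gamma$, solving among all functions of position gives the rate within a factor $1+\Lambda/\gamma$.
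\end{abstract}

\section{Introduction}
Conformational changes of molecules, rearrangements of clusters, and switching in noisy oscillators occur on time scales that direct simulation cannot reach. Their rates are determined by the committor function, which in high dimensions is usually known only through a reduced model. This work concerns the following question. \emph{Can short simulations of the full system, steered by a wrong committor, give the right rate, together with a guarantee?}

The question comes from the work of Yuan, Shah, Bentz, and Cameron \cite{YSBC}. For a Lennard-Jones cluster, their reduced model overestimated the rate by a factor of about four. Using the same reduced committor as a controller, they obtained a rate within about $14\%$ of the brute force value. No error bound accompanied this observation.

\subsection{An overview}
Transition path theory \cite{EVE,LuNolen} expresses the rate $\nu_{AB}$ of a reversible diffusion as the Dirichlet energy of the committor. The energy of any trial committor is therefore an upper bound. In particular, reduced models obtained by conditional expectation never underestimate the rate \cite{ZHS}. The bound does not reveal the size of the excess. The complementary Thomson principle \cite{BdH} requires a divergence-free flow, which is hard to construct in high dimensions.

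Error estimates for reduced models originate in the work of Legoll and Leli\`evre \cite{LL}; see also \cite{LZ}. They have two hypotheses: fast mixing on the level sets of the collective variables (CVs), and a bound on the coupling between the CVs and the remaining coordinates. For stiff potentials, the second hypothesis leads to an \emph{orthogonality condition}: the level sets should cross the slow manifold at a right angle. Without it, the reduced rate can be wrong however large the separation of time scales. Sule, Mehta, and Cameron \cite{SMC} developed methods for learning CVs that satisfy this condition.

Other approaches use dynamical information from the full system. Splitting \cite{CG} and shooting from a dividing surface \cite{Hummer04} are based on exact identities for uncontrolled trajectories. Restrained simulations are used to fit an effective diffusion coefficient \cite{WR,Hummer05}.

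\subsection{Optimal control}
Transition paths obey a controlled equation whose control is the gradient of the logarithm of the committor, and this control is optimal \cite{LuNolen,Gao,YSBC}. When the control is only approximate, one may correct it by Girsanov weights, or use its cost in a Jensen-type bound; see \cite{SL,SSKW}, and \cite{Du} for recent work on learning the control. Both corrections deteriorate exponentially with the relative entropy between the controlled and the true path ensembles.

The proposal of \cite{YSBC} avoids weights. It rests on the identity
\begin{equation}\label{little}
\nu_{AB}=\frac{\rho_{AB}}{\E[\tau_{AB}]},
\end{equation}
where $\rho_{AB}$ is the probability of being on a transition path and $\tau_{AB}$ is the crossover time. The numerator is taken from the reduced model and the denominator from controlled trajectories. The resulting estimate is justified when the committor is exact. It is also pointed out in \cite{YSBC} that a committor depending on positions alone cannot approximate the optimal control of the underdamped dynamics.

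\subsection{Goals and summary of main results}
Our goal is a version of \eqref{little} that remains true for an imperfect committor. We change the scheme of \cite{YSBC} in two ways. Trajectories start inside the transition region and are driven to both ends by a matched pair of controllers. Their duration is measured by a \emph{clock} $\psi$ whose speed may depend on the state. All results hold under Assumptions \ref{A1} and \ref{A2} below.

{\bf 1. An exact formula.} For every trial committor, $\nu_{AB}=\ip{1}{\psi}$ whenever $\T\psi=1$. Here $\T$ is the crossover time operator, and the inner product is taken with a trial reactive density (Theorem \ref{T1}). This holds for overdamped dynamics, and for underdamped dynamics at every friction.

{\bf 2. Two-sided bounds.} Any approximate solution of $\T\psi=1$ gives an interval containing $\nu_{AB}$ (Theorem \ref{T1}). Its endpoints are determined by averages over controlled trajectories. No mixing hypothesis is used.

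{\bf 3. Fast mixing alone suffices.} For overdamped dynamics, clocks depending only on the CVs give a lower bound within a factor $1+\Lambda/\lambda$ of the rate, and the interval closes to the same factor (Theorem \ref{T2}). Of the two hypotheses of \cite{LL}, only the first is needed, and only as a Poincar\'e inequality. The constant cannot be improved (Proposition \ref{sharp}).

{\bf 4. An explicit estimator.} For overdamped dynamics with one CV, a suitable clock is given by the free energy. We bound the bias and the variance of the resulting estimator for trajectories of finite length (Theorem \ref{T3}).

{\bf 5. Underdamped dynamics.} If the clock may be any function of position, the rate is obtained within a factor $1+\Lambda/\gamma$, whatever the stiffness of the potential (Theorem \ref{T4}).

Several ingredients have classical counterparts. In the overdamped case, the lower bound is Thomson's principle applied after splitting the conductance into two layers. The matching of the layers resembles dual domain decomposition \cite{FR}, and the sine--cosine partition is that of IMS localization \cite{CFKS}. Error bounds that depend only on a Poincar\'e constant are known for guaranteed eigenvalue bounds \cite{CGe,Liu} and in numerical homogenization \cite{MP}. To our knowledge, the formula and the bounds above are new.

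Section \ref{sec:back} fixes the setting. Sections \ref{sec:control} and \ref{sec:rate} state the results, and Section \ref{sec:tests} analyzes two test problems. Section \ref{sec:concl} discusses limitations. The theorems are proved in the appendices.

\section{Background}\label{sec:back}
\subsection{Transition path theory}
Let $\Omega=\mathbb{T}^k\times\mathbb{R}^{d-k}$, let $V$ be a smooth potential, and let $M$ be a smooth field of symmetric positive definite matrices. We consider the overdamped dynamics
\begin{equation}\label{over}
dX_t=\left[-M\nabla V+\beta^{-1}\nabla\cdot M\right](X_t)\,dt+\sqrt{2\beta^{-1}}\,M^{1/2}(X_t)\,dW_t
\end{equation}
and the underdamped dynamics with unit mass and friction $\gamma>0$,
\begin{equation}\label{under}
dX_t=P_t\,dt,\qquad dP_t=-\left[\nabla V(X_t)+\gamma P_t\right]dt+\sqrt{2\gamma\beta^{-1}}\,dW_t .
\end{equation}
The state is $z=x$ for \eqref{over} and $z=(x,p)$ for \eqref{under}. The process is denoted by $Z_t$ and its generator by $\Lg$.

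\begin{assumption}\label{A1}
The process does not explode and is ergodic with respect to the probability density $\mu\propto e^{-\beta V}$ for \eqref{over}, or $\mu\propto e^{-\beta(V+|p|^2/2)}$ for \eqref{under}. The nonempty open sets $A,B\subset\Omega$ have disjoint closures. The region $\Omega_{AB}=\Omega\setminus(\bar A\cup\bar B)$ is bounded and connected, with smooth boundary $\partial A\cup\partial B$.
\end{assumption}

Let $S$ be the set of states with position in $\Omega_{AB}$. Integrals are over $S$ unless indicated otherwise. The committor $q(z)$ is the probability of reaching $\bar B$ before $\bar A$. The rate $\nu=\nu_{AB}$ is the long-time number of transitions from $A$ to $B$ per unit time.

The following notation lets us treat both dynamics at once:
\begin{center}
\begin{tabular}{l|l|l}
 & dynamics \eqref{over} & dynamics \eqref{under}\\ \hline
$\Gamma(f)$ & $\beta^{-1}\nabla f^\top M\nabla f$ & $\gamma\beta^{-1}|\nabla_pf|^2$\\
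$\Gamma_0(g)$, for $g=g(x)$ & $\beta^{-1}\nabla g^\top M\nabla g$ & $(\beta\gamma)^{-1}|\nabla g|^2$\\
$\Theta f$ & $f$ & $f(x,-p)$
\end{tabular}
\end{center}
In both cases $\Lg(f^2)=2f\Lg f+2\Gamma(f)$. We write $\Gamma(f,g)$ for the associated bilinear form. For \eqref{over}, it is known \cite{EVE,LuNolen} that $\nu=\int\Gamma(q)\mu$. Since $\Lg q=0$, integration by parts then gives
\begin{equation}\label{flux}
\int\Gamma(f,q)\,\mu=\nu\,\big(f|_{\partial B}-f|_{\partial A}\big)
\end{equation}
for all $f\in C^1(\overline{\Omega}_{AB})$ that are constant on $\partial A$ and on $\partial B$.

\subsection{Trial committors}
\begin{assumption}\label{A2}
The \emph{trial committor} $h\in C^\infty(\overline{\Omega}_{AB})$ is a function of position with $h=0$ on $\partial A$, $h=1$ on $\partial B$, $0<h<1$ in $\Omega_{AB}$, and $\nabla h\neq0$ on $\partial A\cup\partial B$.
\end{assumption}
The main example is a reduced committor lifted through the CVs, but $h$ need not be close to $q$ in any sense. We extend $h$ by $0$ on $A$ and by $1$ on $B$, and put
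\begin{equation}\label{Lambda}
\Lambda=\pi^2\max_{\overline{\Omega}_{AB}}\Gamma_0(h).
\end{equation}
This is an inverse time. To see its size, take \eqref{over} with $M=I$ and one CV with gradient of unit length. Suppose that the free energy is fixed and has a unique maximum between $A$ and $B$, with second derivative $-\omega^2<0$. For the reduced committor, Laplace's method gives $\Lambda\to\pi\omega^2/2$ as $\beta\to\infty$. Thus $\Lambda$ measures the curvature of the barrier and does not grow as the transition becomes rarer.

\section{Controlled dynamics}\label{sec:control}
\subsection{A pair of controlled processes}
Define
\begin{equation}
a=\sin^2\frac{\pi h}{2},\qquad b=\cos^2\frac{\pi h}{2}=1-a .
\end{equation}
Let $Y^+$ and $Y^-$ solve \eqref{over} or \eqref{under} with $V$ replaced by
\begin{equation}
V^+=V-\beta^{-1}\log a\qquad\text{and}\qquad V^-=V-\beta^{-1}\log b,
\end{equation}
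respectively. Let $\tau^\pm$ be their exit times from $S$. By Lemma \ref{L2}, $Y^+$ always exits into $B$ and $Y^-$ always exits into $A$.

For \eqref{over}, the added drift of $Y^+$ is $2\beta^{-1}M\nabla\log\sin(\pi h/2)$. This is the controller of \cite{YSBC} with $\sin(\pi h/2)$ in place of the committor. For \eqref{under}, the control is a conservative force.

The generators are $\Lg^+=\Lg+a^{-1}\K$ and $\Lg^-=\Lg-b^{-1}\K$, where $\K f=\Gamma(a,f)$ for \eqref{over} and $\K f=\beta^{-1}\nabla a\cdot\nabla_pf$ for \eqref{under}. In both cases,
\begin{equation}\label{Kbound}
(\K f)^2\le\Gamma_0(a)\,\Gamma(f),\qquad \Gamma_0(a)=\pi^2ab\,\Gamma_0(h)\le\Lambda\,ab .
\end{equation}

\subsection{The crossover time operator}
The \emph{trial reactive density} is $\mu_h=ab\,\mu$. Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the inner product and the norm of the real space $H=L^2(S,\mu_h)$. We call its elements \emph{clocks}; they may change sign. Define
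\begin{equation}\label{Tdef}
\T\psi(z)=\E_z\left[\int_0^{\tau^+}(b\psi)(Y^+_t)\,dt+\int_0^{\tau^-}(a\psi)(Y^-_t)\,dt\right].
\end{equation}
The two trajectories form a path from $A$ to $B$ through $z$, and $\T\psi(z)$ is its mean weighted duration. The \emph{residual} $r(\psi)\ge0$ of a clock is given by
\begin{equation}
r(\psi)^2=\int(1-\T\psi)^2\,\Gamma_0(a)\,\mu .
\end{equation}

\begin{theorem}\label{T1}
Consider \eqref{over} or \eqref{under} under Assumptions \ref{A1} and \ref{A2}. The operator $\T$ is bounded on $H$, and $\T^*=\Theta\T\Theta$. The clock $\psi_*=\K q/(ab)$ satisfies
\begin{equation}\label{exact}
\T\psi_*=1,\qquad \ip{1}{\psi_*}=\nu,\qquad \|\psi_*\|^2\le\Lambda\nu .
\end{equation}
For every $\psi\in H$,
\begin{equation}\label{cert}
\big|\nu-\ip{1}{\psi}\big|\le r(\psi)\sqrt{\nu}.
\end{equation}
In particular, every solution of $\T\psi=1$ has $\ip{1}{\psi}=\nu$. If $\ip{1}{\psi}\ge0$, then
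\begin{equation}\label{interval}
\nu_-(\psi)\le\nu\le\nu_+(\psi),\qquad
\nu_\pm(\psi)=\left(\sqrt{\ip{1}{\psi}+\tfrac14r(\psi)^2}\pm\tfrac12r(\psi)\right)^2 .
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:T1}. Replacing $\T$ by a number turns $\nu=\ip{1}{\T^{-1}1}$ into a ratio of the form \eqref{little}.

\begin{remark}
The endpoints in \eqref{interval} do not involve $q$. If $D$ and $D'$ are two independent samples of the bracket in \eqref{Tdef} with the same starting point $z$, then $(1-D)(1-D')$ has mean $(1-\T\psi(z))^2$. Moreover, $r(\psi)\le\sqrt\Lambda\,\|\T\|\,\|\psi-\psi_*\|$. Hence the interval can be made arbitrarily short within any dense family of clocks, with the controllers held fixed.
\end{remark}

\section{Estimation of the transition rate}\label{sec:rate}
For a clock with $\ip{1}{\psi}\ne0$, set
\begin{equation}
\hat\nu(\psi)=\frac{\ip{1}{\psi}^2}{\ip{\psi}{\T\psi}} .
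\end{equation}
The denominator is positive by \eqref{upper} below. After multiplying $\psi$ by a constant, we may assume that $\ip{1}{\psi}=\ip{\psi}{\T\psi}=\hat\nu(\psi)$. We call such a clock \emph{normalized}.

Let $\V\subset H$ be a closed subspace that consists of functions of position and contains the constants. Let $\Pi$ be the orthogonal projection onto $\V$, and let $\hat\nu_\V$ be the supremum of $\hat\nu$ over $\V$. We say that $\V$ \emph{has gap} $\lambda>0$ if
\begin{equation}\label{gap}
\lambda\,\|f-\Pi f\|^2\le\int\Gamma(f)\,\mu_h\qquad\text{for all bounded smooth $f$ on $S$.}
\end{equation}

\subsection{Overdamped Langevin dynamics}
Suppose that $h$ is a function of CVs $\xi(x)$, of any number, and that $\V$ consists of all functions of $\xi$ in $H$. Then $\mu_h$ and $\mu$ have the same conditional laws given $\xi$. Therefore \eqref{gap} follows from the Poincar\'e inequality on the level sets,
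\begin{equation}\label{fiber}
\lambda\,{\rm Var}_\mu(f\,|\,\xi)\le\E_\mu[\Gamma(f)\,|\,\xi]\qquad\text{in }\Omega_{AB}.
\end{equation}
An inequality of this form is implied by the logarithmic Sobolev hypothesis of \cite{LL}.

\begin{theorem}\label{T2}
Consider \eqref{over} under Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item[(i)] Every clock gives a lower bound: $\nu=\max_\psi\hat\nu(\psi)$.
\item[(ii)] If $\V$ has gap $\lambda$, then
\begin{equation}\label{main}
\hat\nu_\V\le\nu\le\Big(1+\frac{\Lambda}{\lambda}\Big)\,\hat\nu_\V .
\end{equation}
\item[(iii)] If, in addition, $\psi_n\in\V$ are normalized and $\hat\nu(\psi_n)\to\hat\nu_\V$, then $\hat\nu(\psi_n)\le\nu\le\nu_+(\psi_n)$ and
\[
\limsup_{n\to\infty}\frac{\nu_+(\psi_n)}{\hat\nu(\psi_n)}\le1+\frac{\Lambda}{\lambda}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:T2}. By part (iii), one does not have to know $\lambda$. The interval is always valid, and it is short whenever the level sets mix fast.

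For piecewise constant clocks, the result is a matrix form of \eqref{little}. Partition $\Omega_{AB}$ into cells $C_1,\dots,C_n$ of positive measure, for example by binning the CVs. Put
\[
\rho_i=\int_{C_i}\mu_h,\qquad {\sf T}_{ij}=\rho_i^{-1}\ip{1_{C_i}}{\T1_{C_j}} .
\]
Thus ${\sf T}_{ij}$ is the mean weighted time spent in $C_j$ by the two trajectories started from $\mu_h$ conditioned on $C_i$.

\begin{corollary}
Under the hypotheses of Theorem \ref{T2}, let $\V$ be spanned by the indicators of the cells. Then $\hat\nu_\V=\rho^\top{\sf T}^{-1}{\bf 1}\le\nu$. If the restriction of $\mu_h$ to each cell satisfies a Poincar\'e inequality for $\Gamma$ with gap $\lambda$, then \eqref{main} holds.
\end{corollary}
\begin{proof}
The operator $\T$ is symmetric and positive definite (Appendix \ref{app:T1}, Step 1). The normalized maximizer in $\V$ is therefore the solution of $\Pi\T\psi=1$. Summing the Poincar\'e inequalities over the cells gives \eqref{gap}.
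\end{proof}

Take a single cell and use $a,b\le1$. Then, for every trial committor,
\[
\nu\ge\frac{\int\mu_h}{\E[\tau^++\tau^-]},
\]
where both trajectories start from the normalized density $\mu_h$.

\subsection{One collective variable}
With a single CV, we may use $h$ itself as the coordinate. Assume that $\nabla h\neq0$ on $\overline{\Omega}_{AB}$. Let $\eta(s)$, $0\le s\le1$, be the density of $h$ under $\mu$ on $\Omega_{AB}$, so that $-\beta^{-1}\log\eta$ is the free energy. Put $c_h=\int_0^1ds/\eta(s)$. Given a time limit $T>0$, the estimator is as follows.
\begin{enumerate}
\item Draw $s\in(0,1)$ with density $1/(c_h\eta(s))$, and draw a point from $\mu$ conditioned on $h=s$.
\item Run $Y^+$ from this point until time $T\wedge\tau^+$, and record
\[
R^+=\frac{\pi^2}{2}\,c_h\,\eta(s)\sin(\pi s)\int_0^{T\wedge\tau^+}\frac{\cot(\pi h/2)}{\eta(h)}(Y_t^+)\,dt .
\]
\item Repeat both steps independently with $Y^-$, $\tau^-$, and $\tan$ in place of $Y^+$, $\tau^+$, and $\cot$. Call the result $R^-$, and return $R=R^++R^-$.
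\end{enumerate}
The relevant time scale is
\begin{equation}\label{Tstar}
T_*=\frac1\nu\int\left[a(1-a)+(a-q)^2\right]\mu .
\end{equation}
The integrand involves only the values of $h$ and $q$. With $q$ in place of $a$, the right-hand side is the true crossover time $\E[\tau_{AB}]$.

\begin{theorem}\label{T3}
Consider \eqref{over} under Assumptions \ref{A1} and \ref{A2}, with $\nabla h\ne0$ on $\overline{\Omega}_{AB}$. Suppose that the space of functions of $h$ has gap $\lambda$. Then
\begin{equation}\label{biasvar}
\frac{1}{1+T_*/T}\le\nu\,\E R\le1+\frac{\Lambda}{\lambda},\qquad
\frac{{\rm Var}\,R}{(\E R)^2}\le2\Lambda\,(T+T_*).
\end{equation}
Furthermore, let $\tilde\nu=\int\Gamma(h)\mu$, and let $\lambda_1$ be the lowest Dirichlet eigenvalue of $-\Lg$ on $\Omega_{AB}$. Then
\begin{equation}\label{Tbound}
T_*\le\lambda_1^{-1}\Big(1+\frac\pi2\sqrt{\tilde\nu/\nu}\Big)^2 .
\end{equation}
\end{theorem}
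The proof is in Appendix \ref{app:T3}. Let $0<\delta<1$, $T\ge T_*/\delta$, and $n\ge8\Lambda(T+T_*)/\delta^2$. By Chebyshev's inequality, the mean $\bar R$ of $n$ independent samples satisfies
\[
\frac{1-\delta}{1+\delta}\le\nu\bar R\le(1+\delta)\Big(1+\frac\Lambda\lambda\Big)
\]
with probability at least $3/4$. Given the free energy and equilibrium samples on the level sets, the simulated time needed is thus polynomial in $\Lambda$, $T_*$, and $1/\delta$.

\subsection{Full Langevin dynamics}
Theorem \ref{T1} already shows that controllers depending on position alone determine the underdamped rate exactly. The exact clock, however, depends on the momentum. The next result bounds the effect of ignoring this dependence.

\begin{theorem}\label{T4}
Consider \eqref{under} under Assumptions \ref{A1} and \ref{A2}, and put
\[
\varepsilon=\frac{\Lambda}{\gamma}=\frac{\pi^2\max|\nabla h|^2}{\beta\gamma^2}.
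\]
Every clock that is even in $p$ and has $\ip{1}{\psi}\ne0$ satisfies $\hat\nu(\psi)\le(1+\varepsilon)\nu$. If $\V$ consists of all functions of position in $H$, then
\[
(1+\varepsilon)^{-1}\,\hat\nu_\V\le\nu\le(1+\varepsilon)\,\hat\nu_\V .
\]
\end{theorem}
The proof is in Appendix \ref{app:T2}. No derivative of $V$ enters $\varepsilon$. The friction has to be large compared with the frequency $\beta^{-1/2}\max|\nabla h|$, but it may be small compared with the frequencies of stiff bonds.

\section{Test problems}\label{sec:tests}
Both problems concern \eqref{over} on a cylinder, with $A=\{x_1<0\}$, $B=\{x_1>1\}$, and $\xi=x_1$.

\subsection{A tilted valley}
This is a periodic variant of the example in \cite{LL}. Let $x_2\in\mathbb{R}/2\pi\mathbb{Z}$, $M=I$, and
\[
V=V_0(x_1)+\epsilon^{-1}(1-\cos y),\qquad y=x_2-\kappa x_1,
\]
with $V_0$ confining and $\kappa\ge4$. Under $\mu$, the variables $x_1$ and $y$ are independent. The reduced model, its committor $h$, its rate $\tilde\nu$, and $\Lambda$ do not depend on $\epsilon$ or $\kappa$. The conditional laws are translates of one von Mises law. Hence \eqref{fiber} holds with a constant $\lambda$ that does not depend on $\kappa$ and tends to infinity as $\epsilon\to0$.

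The true rate does depend on $\kappa$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$. Put $u=x_1+\kappa(1+\kappa^2)^{-1}\sin y$. Then $\chi(u)$ vanishes on $A$ and equals one on $B$. Also $|\nabla u|^2=(1+\kappa^2)^{-1}$ on $\{y=0\}$, where $\mu$ concentrates. The Dirichlet principle gives
\[
\limsup_{\epsilon\to0}\nu\le\frac{\max|\chi'|^2}{\beta(1+\kappa^2)} .
\]
So $\tilde\nu/\nu$ can be arbitrarily large while $\Lambda/\lambda$ is arbitrarily small. For each fixed $\kappa$, on the other hand, the Dirichlet principle along the lines $y={\rm const}$ gives $\nu\ge\tilde\nu/(1+\kappa^2)$. Consequently, no function of the reduced model alone can satisfy \eqref{main}. By Theorem \ref{T2}, $\hat\nu_\V/\nu\to1$ as $\epsilon\to0$, uniformly in $\kappa$.

\subsection{A slab with a fast lane}
\begin{proposition}\label{sharp}
The factor $1+\Lambda/\lambda$ in \eqref{main} cannot be replaced by $1+c_0\Lambda/\lambda$ with any $c_0<1$, even for $d=2$ and one CV satisfying \eqref{fiber}.
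\end{proposition}
\begin{proof}
Let $x_2\in\mathbb{R}/\mathbb{Z}$ and $\beta=1$, and let $V$ be constant on $\overline{\Omega}_{AB}$. Since $\nu/\hat\nu_\V$ is unchanged when $\mu$ is multiplied by a constant, we take $\mu=1$ there. Let $M={\rm diag}(m(x_2),\kappa c(x_2))$ with $m$ and $c$ smooth and positive. Then $q=x_1$ and $\nu=\int m\,dx_2$. Take $h=x_1$, so that $\Lambda=\pi^2\max m$. Let $\ell$ be the first nonzero eigenvalue of $\phi\mapsto-(c\phi')'$, with eigenfunction $\phi$ of unit $L^2$ norm. Then \eqref{fiber} holds with $\lambda=\kappa\ell$.

Let $\psi\in\V$ be scaled so that $\ip{1}{\psi}=\nu$, and put $e=\psi_*-\psi$. By \eqref{exact},
\[
\nu/\hat\nu(\psi)=1+\ip{e}{\T e}/\nu .
\]
Take $w=g(x_1)\phi(x_2)$ with $g\in C_c^\infty(0,1)$. Then $w\perp\V$, so
\[
\ip{e}{w}=\ip{\psi_*}{w}=\int_0^1a'g\,dx_1\int_0^1m\phi\,dx_2 .
\]
Let $G^\pm$ be the Green operators of Lemma \ref{L2}. Dynkin's formula gives $bw=G^+(-\Lg^+(bw))$ and $aw=G^-(-\Lg^-(aw))$. Also $\ip{e}{w}=\int(be)(bw)\,a\mu+\int(ae)(aw)\,b\mu$. The Cauchy--Schwarz inequality for the positive operator $G^+\oplus G^-$ and \eqref{split} yield
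\[
\ip{e}{w}^2\le\ip{e}{\T e}\int\left[a\Gamma(bw)+b\Gamma(aw)\right]\mu
=\ip{e}{\T e}\Big(\lambda\int_0^1ab\,g^2dx_1+C\Big),
\]
where $C$ does not depend on $\kappa$ or $\psi$. The supremum of $(\int a'g)^2/\int ab\,g^2$ over $g$ is $\int_0^1(a')^2/(ab)\,dx_1=\pi^2$. Therefore
\begin{equation}\label{liminf}
\liminf_{\kappa\to\infty}\frac{\lambda}{\Lambda}\Big(\frac{\nu}{\hat\nu_\V}-1\Big)\ge\frac{(\int m\phi\,dx_2)^2}{\max m\,\int m\,dx_2}.
\end{equation}

It remains to choose $c$ and $m$. Fix an arc $I$ of length $\sigma\in(0,1)$. Let $c=1$ outside two arcs of length $1/n$ centered at the endpoints of $I$. On these arcs, let $n^{-2}\le c\le1$, with $c=n^{-2}$ on their middle halves. A smoothed indicator of $I$ shows that $\ell=O(1/n)$. By the Cauchy--Schwarz inequality, the oscillation of $\phi$ is $O(n^{-1/2})$ on the two long arcs and $O(1)$ on the two short ones. Since $\phi$ has mean zero and norm one, it converges in $L^2$, up to sign, to $(1_I-\sigma)/\sqrt{\sigma(1-\sigma)}$. Let $m\to1_I$ in $L^2$ with $\max m=1$. The right-hand side of \eqref{liminf} then tends to $1-\sigma$, and $\sigma$ is arbitrary.
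\end{proof}

\section{Conclusion}\label{sec:concl}
The ratio of a reactive probability to a crossover time becomes exact for any trial committor satisfying Assumption \ref{A2}, once two matched controllers are used and the crossover time is treated as an operator. For overdamped dynamics, this changes what is required of collective variables. Fast mixing on their level sets is enough to recover the rate, and the angle at which they cross the slow manifold does not enter the error bound.

The results have limits. The controlled trajectories determine the rate, but they are not samples of the transition path ensemble. Equilibrium information in the transition region is an input, and time discretization is not analyzed. Sampling errors are bounded only for the estimator of Theorem \ref{T3}, whose time scale $T_*$ can be long if there are deep intermediate wells. For underdamped dynamics, the interval \eqref{interval} applies to clocks depending only on CVs, but we have no a priori bound on its width for such clocks. We leave these questions open.

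\appendix
\section{Two lemmas}\label{app:lemmas}
We use three standard facts. First, all processes are strong solutions, so martingales of their Brownian filtration are continuous. Second, the generators satisfy H\"ormander's condition \cite{Hor}. Hence the transition laws have densities, and $q$ and the potentials of smooth compactly supported functions are smooth in $S$. Third, for a smooth confining potential, the time reversal of the stationary process is its image under $\Theta$.

\begin{lemma}\label{L1}
As $Z_t$ approaches its exit from $S$, $q(Z_t)$ tends almost surely to $1$ if the exit is into $B$, and to $0$ if it is into $A$. Moreover,
\[
\int\Gamma(q)\,\mu\le\nu,\qquad\int(\K q)\,\mu=\nu .
\]
\end{lemma}
\begin{proof}
Before the exit, $q(Z_t)$ is the conditional probability of exiting into $B$. The first claim follows from the continuity of this martingale. For \eqref{over}, the other claims follow from \eqref{flux}. Consider \eqref{under}, and let $(Z_t)_{t\in\mathbb{R}}$ be stationary.

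{\bf Step 1. The energy bound.} Let $\Pt_t$ be the semigroup killed on leaving $S$, and let $w=q(1-q)$. Then $\Lg w=-2\Gamma(q)$, and $w(Z_t)\to0$ at the exit. By It\^o's formula, $w-\Pt_tw=2\int_0^t\Pt_s\Gamma(q)\,ds$. Integration gives
\begin{equation}\label{wid}
2\int_0^t\!\!\int\Gamma(q)\,(\Pt_s^*1)\,\mu\,ds=\E\big[w(Z_0);\ Z_0\in S,\ Z_s\notin S\text{ for some }s\in[-t,0]\big].
\end{equation}
Use $w\le q$ if the set visited last was $\bar A$, and $w\le1-q$ if it was $\bar B$. By the Markov property, the right-hand side of \eqref{wid} is at most the probability that a transition path, in either direction, begins during $[-t,0]$. This is at most $2\nu t$. Divide by $2t$ and let $t\downarrow0$. Since $\Pt_s^*1\uparrow1$ on $S$ as $s\downarrow0$, we obtain $\int\Gamma(q)\mu\le\nu$.

{\bf Step 2. The flux identity.} Gaussian integration by parts in $p$, justified by Step 1, gives $\int(\K q)\mu=\int(p\cdot\nabla a)\,q\,\mu$. Let $J_t$ be the indicator that $t$ belongs to an excursion in $S$ that ends in $\bar B$. By the Markov property and the ergodic theorem,
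\[
\int(p\cdot\nabla a)\,q\,\mu=\lim_{T\to\infty}\frac1T\int_0^TJ_t\,\frac{d}{dt}a(X_t)\,dt .
\]
A complete excursion from $A$ to $B$ contributes $1$ to the integral, and one from $B$ to $B$ contributes $0$. The incomplete excursions contribute at most $2$ in absolute value. The limit is therefore $\nu$.
\end{proof}

Let $\Pt_t^\pm$ be the semigroups of $Y^\pm$ killed at $\tau^\pm$, and let $G^\pm=\int_0^\infty\Pt_t^\pm\,dt$. The next lemma is stated for $Y^+$. It holds for $Y^-$ with $(a,B)$ replaced by $(b,A)$.

\begin{lemma}\label{L2}
\begin{enumerate}
\item[(i)] From every point of $S$, $Y^+$ exits into $B$ in finite mean time.
\item[(ii)] On $L^2(a\mu)$, $(\Pt_t^+)^*=\Theta\Pt_t^+\Theta$, and $G^+$ is bounded.
\item[(iii)] If $f\in C_c^\infty(S)$, then $u=G^+f$ is bounded and smooth, and $\int\Gamma(u)\,a\mu\le\int uf\,a\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta=\pi h/2$. The constants in this proof may depend on all the data. They do not enter the error bounds.

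{\bf Step 1. A Lyapunov function.} For \eqref{over}, let $U=\theta^{-1/2}$. Since $\Lg^+\theta=\Lg\theta+2\Gamma(\theta)\cot\theta$,
\[
\Lg^+U=-\tfrac14\theta^{-5/2}\,\Gamma(\theta)+O(\theta^{-3/2}).
\]
For \eqref{under}, we perturb the energy in the usual way for singular potentials (cf.\ \cite{LM}). Let
\[
U=C_0+\tfrac12|p|^2+V^+-\delta\,p\cdot\nabla\theta ,
\]
with $\delta>0$ small and $C_0$ large. Then $U$ is bounded above and below by positive multiples of $1+|p|^2+|\log\theta|$, and
\[
\Lg^+U\le-\tfrac\gamma2|p|^2-2\delta\beta^{-1}|\nabla\theta|^2\cot\theta+C .
\]
In both cases, $U$ is bounded below by a positive constant, $\Theta U\le CU$, and $U\to\infty$ as $\theta\to0$ or $|p|\to\infty$. Since $\nabla\theta\ne0$ on $\partial A$, there is a compact set $Q\subset\bar S\cap\{\theta>0\}$ such that
\begin{equation}\label{lyap}
\Lg^+U\le-cU+C1_Q .
\end{equation}
Hence $Y^+$ neither explodes nor reaches $\partial A$.

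{\bf Step 2. Exit.} Let $Q$ be any compact subset of $\bar S\cap\{\theta>0\}$, and extend the coefficients smoothly a little beyond $\partial B$. As $\Omega_{AB}$ is connected, each point of $Q$ can be joined to $B$ in unit time by a smooth curve of positions that avoids $\bar A$. For \eqref{under}, the curve can be given the prescribed initial velocity. The support theorem \cite{SV}, continuous dependence on the starting point, and compactness give $\inf_Q\mathbb{P}_z(\tau^+\le1)>0$. By the strong Markov property, $G^+1_Q$ is bounded. Dynkin's formula and \eqref{lyap} now give
\begin{equation}\label{GU}
G^+U\le CU ,
\end{equation}
which proves (i).

{\bf Step 3. Duality.} On $\{\delta'<\theta<\pi/2\}$, the potential $V^+$ agrees with a smooth confining potential on $\Omega$. Time reversal gives the adjoint relation for the process killed on leaving this set. Monotone convergence as $\delta'\downarrow0$ gives it for $\Pt_t^+$. By \eqref{GU}, $(G^+)^*U=\Theta G^+\Theta U\le CU$. Schur's test with the function $U$ shows that $G^+$ is bounded.

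{\bf Step 4. Energy.} The function $u$ is bounded by Step 2, and $-\Lg^+u=f$. Before $\tau^+$, the process $u(Y_t^+)+\int_0^tf(Y_s^+)ds$ is the conditional expectation of $\int_0^{\tau^+}f(Y^+_s)ds$. By continuity, $u(Y_t^+)\to0$ as $t\uparrow\tau^+$. It\^o's formula gives
\[
\Pt_t^+(u^2)-u^2=2\int_0^t\Pt_s^+\big(\Gamma(u)-uf\big)\,ds .
\]
The integral of the left-hand side against $a\mu$ is nonpositive, because $(\Pt_t^+)^*1\le1$. Divide by $t$ and let $t\downarrow0$, using $(\Pt_s^+)^*1\uparrow1$ as $s\downarrow0$. This proves (iii).
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{app:T1}
{\bf Step 1. The operator.} We have $\T\psi=G^+(b\psi)+G^-(a\psi)$, and so
\begin{equation}\label{split}
\ip{\phi}{\T\psi}=\int(b\phi)\,G^+(b\psi)\,a\mu+\int(a\phi)\,G^-(a\psi)\,b\mu .
\end{equation}
Since $ab^2+ba^2=ab$, the map $\psi\mapsto(b\psi,a\psi)$ is an isometry from $H$ into $L^2(a\mu)\oplus L^2(b\mu)$. By Lemma \ref{L2}(ii), $\T$ is bounded and $\T^*=\Theta\T\Theta$. For \eqref{over}, the operators $G^\pm$ are inverses of positive self-adjoint operators, so $\T$ is symmetric and positive definite.

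{\bf Step 2. The exact clock.} By Lemma \ref{L1} and \eqref{Kbound},
\[
\|\psi_*\|^2=\int\frac{(\K q)^2}{ab}\,\mu\le\Lambda\nu,\qquad\ip{1}{\psi_*}=\int(\K q)\,\mu=\nu .
\]
Since $\Lg q=0$, we have $\Lg^+q=b\psi_*$ and $\Lg^-q=-a\psi_*$.

Almost every path of $Y^+$ reaches $\partial B$ in finite time and stays away from $\partial A$. On $\{h\ge\delta\}$ the control is bounded and acts in the directions of the noise. Girsanov's theorem therefore transfers the first claim of Lemma \ref{L1} to $Y^+$, so that $q(Y_t^+)\to1$ as $t\uparrow\tau^+$. For almost every starting point, $G^+|b\psi_*|$ is finite. Dynkin's formula on an exhaustion of $S$ and dominated convergence give the first of the identities
\begin{equation}\label{legs}
G^+(b\psi_*)=1-q,\qquad G^-(a\psi_*)=q .
\end{equation}
The second is proved in the same way. Their sum is $\T\psi_*=1$.

{\bf Step 3. The residual.} By Steps 1 and 2, $\T^*\Theta\psi_*=1$. Hence
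\begin{equation}\label{dual}
\ip{\Theta\psi_*}{\T\psi}=\ip{1}{\psi}\qquad\text{for all }\psi\in H .
\end{equation}
Since also $\ip{\Theta\psi_*}{1}=\nu$,
\[
\nu-\ip{1}{\psi}=\ip{\Theta\psi_*}{1-\T\psi}=\int(\Theta\K q)\,(1-\T\psi)\,\mu .
\]
By \eqref{Kbound} and the Cauchy--Schwarz inequality, the absolute value of this integral is at most $r(\psi)\,(\int\Gamma(q)\mu)^{1/2}\le r(\psi)\sqrt\nu$. This is \eqref{cert}. Solving the two quadratic inequalities for $\sqrt\nu$ gives \eqref{interval}. \qed

\section{Proofs of Theorems \ref{T2} and \ref{T4}}\label{app:T2}
For \eqref{under}, let $\V$ be the space of all functions of position. Then $\Pi$ averages over $p$, and the Gaussian Poincar\'e inequality shows that $\V$ has gap $\lambda=\gamma$. For both dynamics, put $\varepsilon=\Lambda/\lambda$ and $\Pi^\perp=I-\Pi$.

{\bf Step 1. Coercivity.} Let $\phi\in C_c^\infty(S)$, $u^+=G^+(b\phi)$, and $u^-=G^-(a\phi)$. Since $a+b=1$,
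\[
ab\,\Gamma(u^++u^-)\le a\,\Gamma(u^+)+b\,\Gamma(u^-).
\]
By Lemma \ref{L2}(iii) and \eqref{split}, $\int\Gamma(\T\phi)\,\mu_h\le\ip{\phi}{\T\phi}$. Now \eqref{gap} gives
\begin{equation}\label{coer}
\lambda\,\|\Pi^\perp\T\phi\|^2\le\ip{\phi}{\T\phi}.
\end{equation}
Both sides are continuous on $H$, so \eqref{coer} holds for all $\phi\in H$.

{\bf Step 2. Upper bound on $\hat\nu$.} Let $\psi=\Theta\psi$, $t\in\mathbb{R}$, $\phi=\psi-t\psi_*$, and $\psi_o=\frac12(\psi_*-\Theta\psi_*)$. By \eqref{exact} and \eqref{dual},
\begin{equation}\label{expand}
\ip{\psi}{\T\psi}=2t\ip{1}{\psi}-t^2\nu+2t\ip{\psi_o}{\T\psi}+\ip{\phi}{\T\phi}.
\end{equation}
For \eqref{over}, $\psi_o=0$ and the last term is nonnegative. For \eqref{under}, put $v=\Pi^\perp\T\psi=\Pi^\perp\T\phi$. Since $\Pi\psi_o=0$, \eqref{coer} shows that the sum of the last two terms is at least
\[
2t\ip{\psi_o}{v}+\gamma\|v\|^2\ge-t^2\|\psi_o\|^2/\gamma\ge-t^2\varepsilon\nu .
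\]
Optimizing over $t$, we find
\begin{equation}\label{upper}
\ip{\psi}{\T\psi}\ge\frac{\ip{1}{\psi}^2}{\nu}\ \text{ for \eqref{over}},\qquad
\ip{\psi}{\T\psi}\ge\frac{\ip{1}{\psi}^2}{(1+\varepsilon)\nu}\ \text{ for \eqref{under}}.
\end{equation}
As $\hat\nu(\psi_*)=\nu$, this proves Theorem \ref{T2}(i) and the upper bounds on $\hat\nu$ and $\hat\nu_\V$ in both theorems.

{\bf Step 3. Lower bound on $\hat\nu_\V$.} Let $\psi=\Pi\psi_*$ and $e=\Pi^\perp\psi_*$. Both $e$ and $\Theta e$ are orthogonal to $\V$, and in particular to the constants. Thus $\ip{1}{\psi}=\nu$. We have $\psi=\Theta\psi=\Theta\psi_*-\Theta e$ and $\T\psi=1-\T e$. By \eqref{dual},
\[
\ip{\psi}{\T\psi}=\nu-\ip{\Theta e}{1-\T e}=\nu+\ip{\Theta e}{\Pi^\perp\T e}.
\]
By \eqref{coer}, $\lambda\|\Pi^\perp\T e\|^2\le\ip{e}{\Pi^\perp\T e}$, so $\|\Pi^\perp\T e\|\le\|e\|/\lambda$. Since $\|e\|^2\le\|\psi_*\|^2\le\Lambda\nu$,
\begin{equation}\label{proj}
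\ip{\Pi\psi_*}{\T\,\Pi\psi_*}\le(1+\varepsilon)\,\nu .
\end{equation}
Hence $\hat\nu_\V\ge\nu/(1+\varepsilon)$. This completes the proofs of Theorem \ref{T2}(ii) and Theorem \ref{T4}.

{\bf Step 4. Width of the interval.} Consider \eqref{over}, and let $\mathcal{J}(\psi)=2\ip{1}{\psi}-\ip{\psi}{\T\psi}$. Then $\sup_\V\mathcal{J}=\hat\nu_\V$. Put $\nu_n=\hat\nu(\psi_n)=\mathcal{J}(\psi_n)$ and $g_n=\Pi(1-\T\psi_n)$. We have
\[
\hat\nu_\V\ge\mathcal{J}\big(\psi_n+g_n/\|\T\|\big)\ge\nu_n+\|g_n\|^2/\|\T\| ,
\]
so $g_n\to0$. Applying \eqref{coer} to $\phi=\psi_n-(\nu_n/\nu)\psi_*$ gives
\[
\lambda\,\|\Pi^\perp(1-\T\psi_n)\|^2\le\nu_n\,(1-\nu_n/\nu).
\]
By \eqref{Kbound}, $r(\psi_n)^2\le\Lambda\|1-\T\psi_n\|^2$. Together with part (ii), this yields
\[
\limsup_n\frac{r(\psi_n)^2}{\nu_n}\le\varepsilon\Big(1-\frac{\hat\nu_\V}{\nu}\Big)\le\frac{\varepsilon^2}{1+\varepsilon}
=\Big(\sqrt{1+\varepsilon}-\frac1{\sqrt{1+\varepsilon}}\Big)^2 .
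\]
The number $y_n=(\nu_+(\psi_n)/\nu_n)^{1/2}$ satisfies $y_n-1/y_n=r(\psi_n)/\sqrt{\nu_n}$. Since $y-1/y$ is increasing, $\limsup y_n^2\le1+\varepsilon$. \qed

\section{Proof of Theorem \ref{T3}}\label{app:T3}
{\bf Step 1. The projected clock is explicit.} Let $\alpha(s)=\sin^2(\pi s/2)$ and
\[
\psi_0=\frac{\alpha'(h)}{ab\,\eta(h)}=\frac{2\pi}{\eta(h)\sin(\pi h)} .
\]
Since $\nabla h\neq0$, the density $\eta$ is continuous and positive on $[0,1]$. Thus $\|\psi_0\|^2=\pi^2c_h<\infty$, and $\ip{1}{\psi_0}=1$. For $g\in C[0,1]$, apply \eqref{flux} to $f=\int_0^hg\alpha'\,ds$. This gives
\[
\ip{g(h)}{\psi_*}=\nu\int_0^1g\alpha'\,ds=\nu\,\ip{g(h)}{\psi_0}.
\]
Hence $\Pi\psi_*=\nu\psi_0$. By \eqref{exact} and \eqref{proj},
\begin{equation}\label{psi0}
\|\psi_0\|^2\le\Lambda/\nu,\qquad\ip{\psi_0}{\T\psi_0}\le(1+\Lambda/\lambda)/\nu .
\end{equation}

{\bf Step 2. The mean.} The starting point $z$ of the estimator has density $\psi_0^2\mu_h/\|\psi_0\|^2$, and
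\[
R^+=\frac{\|\psi_0\|^2}{\psi_0(z)}\int_0^{T\wedge\tau^+}(b\psi_0)(Y_t^+)\,dt .
\]
A similar formula holds for $R^-$. Let $(\cdot,\cdot)$ be the inner product of $L^2(a\mu)\oplus L^2(b\mu)$. Write $\Pt_t^+\oplus\Pt_t^-=e^{-tN}$, where $N$ is self-adjoint and $N^{-1}=G^+\oplus G^-$. Put $F_0=(b\psi_0,a\psi_0)$ and $F_*=(b\psi_*,a\psi_*)$. Then
\[
\E R=\big(F_0,k(N)F_0\big),\qquad k(y)=\frac{1-e^{-Ty}}{y},\qquad\frac1{y+1/T}\le k(y)\le\frac1y .
\]
The upper bound on $\E R$ follows from \eqref{split} and \eqref{psi0}.

For the lower bound, note that $(F_0,N^{-1}F_*)=\ip{\psi_0}{\T\psi_*}=1$. The Cauchy--Schwarz inequality gives
\[
1\le\E R\cdot\big(F_*,N^{-2}k(N)^{-1}F_*\big)\le\E R\cdot\big(F_*,(N^{-1}+T^{-1}N^{-2})F_*\big).
\]
Here $(F_*,N^{-1}F_*)=\nu$. By \eqref{legs}, $N^{-1}F_*=(1-q,q)$, whose squared norm is
\[
\int\left[a(1-q)^2+bq^2\right]\mu=\nu T_* .
\]
Thus $1\le\nu\,(1+T_*/T)\,\E R$.

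{\bf Step 3. The variance.} Let $f=b\psi_0\ge0$. Using $\mu_h\le a\mu$, the Markov property, and symmetry,
\begin{align*}
\E(R^+)^2&\le2\|\psi_0\|^2\int_{0<t<t'<T}\int(\Pt_t^+1)\,f\,(\Pt^+_{t'-t}f)\,a\mu\;dt\,dt'\\
&\le2T\,\|\psi_0\|^2\,\E R^+ .
\end{align*}
The same holds for $R^-$. By independence, \eqref{psi0}, and Step 2,
\[
{\rm Var}\,R\le\frac{2T\Lambda}{\nu}\,\E R\le2\Lambda\,(T+T_*)\,(\E R)^2 .
\]

{\bf Step 4. The time scale.} With $\theta=\pi h/2$, the functions $v_1=(1-q)\sin\theta$ and $v_2=q\cos\theta$ vanish on $\partial A\cup\partial B$, and $\nu T_*=\int(v_1^2+v_2^2)\mu$. The product rule and the triangle inequality give
\[
\big(\Gamma(v_1)+\Gamma(v_2)\big)^{1/2}\le\Gamma(q)^{1/2}+\Gamma(\theta)^{1/2}.
\]
Hence $\lambda_1\nu T_*\le(\sqrt\nu+\frac\pi2\sqrt{\tilde\nu})^2$, which is \eqref{Tbound}. \qed

\begin{thebibliography}{99}
\bibitem{YSBC} J. Yuan, A. Shah, C. Bentz, M. Cameron, Optimal control for sampling the transition path process and estimating rates, arXiv:2305.17112 (2023).
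\bibitem{EVE} W. E, E. Vanden-Eijnden, Towards a theory of transition paths, J. Stat. Phys. 123 (2006) 503--523.
\bibitem{LuNolen} J. Lu, J. Nolen, Reactive trajectories and the transition path process, Probab. Theory Related Fields 161 (2015) 195--244.
\bibitem{ZHS} W. Zhang, C. Hartmann, C. Sch\"utte, Effective dynamics along given reaction coordinates, and reaction rate theory, Faraday Discuss. 195 (2016) 365--394.
\bibitem{BdH} A. Bovier, F. den Hollander, Metastability: A Potential-Theoretic Approach, Springer, 2015.
\bibitem{LL} F. Legoll, T. Leli\`evre, Effective dynamics using conditional expectations, Nonlinearity 23 (2010) 2131--2163.
\bibitem{LZ} T. Leli\`evre, W. Zhang, Pathwise estimates for effective dynamics: the case of nonlinear vectorial reaction coordinates, Multiscale Model. Simul. 17 (2019) 1019--1051.
\bibitem{SMC} S. Sule, A. Mehta, M. K. Cameron, Learning collective variables that preserve transition rates, arXiv:2506.01222 (2025).
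\bibitem{CG} F. C\'erou, A. Guyader, Adaptive multilevel splitting for rare event analysis, Stoch. Anal. Appl. 25 (2007) 417--443.
\bibitem{Hummer04} G. Hummer, From transition paths to transition states and rate coefficients, J. Chem. Phys. 120 (2004) 516--523.
\bibitem{WR} T. B. Woolf, B. Roux, Conformational flexibility of o-phosphorylcholine and o-phosphorylethanolamine: a molecular dynamics study of solvation effects, J. Am. Chem. Soc. 116 (1994) 5916--5926.
\bibitem{Hummer05} G. Hummer, Position-dependent diffusion coefficients and free energies from Bayesian analysis of equilibrium and replica molecular dynamics simulations, New J. Phys. 7 (2005) 34.
\bibitem{Gao} Y. Gao, T. Li, X. Li, J.-G. Liu, Transition path theory for Langevin dynamics on manifolds: optimal control and data-driven solver, Multiscale Model. Simul. 21 (2023) 1--33.
\bibitem{SL} A. N. Singh, D. T. Limmer, Splitting probabilities as optimal controllers of rare reactive events, arXiv:2402.05414 (2024).
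\bibitem{SSKW} C. Sch\"utte, A. Sikorski, J. Kresse, M. Weber, On-the-fly lifting of coarse reaction-coordinate paths to full-dimensional transition path ensembles, arXiv:2603.23266 (2026).
\bibitem{Du} Y. Du, J. He, D. Zhang, E. Vanden-Eijnden, C. Domingo-Enrich, Rare event analysis via stochastic optimal control, arXiv:2604.13213 (2026).
\bibitem{FR} C. Farhat, F.-X. Roux, A method of finite element tearing and interconnecting and its parallel solution algorithm, Int. J. Numer. Methods Eng. 32 (1991) 1205--1227.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schr\"odinger Operators, Springer, 1987.
\bibitem{CGe} C. Carstensen, J. Gedicke, Guaranteed lower bounds for eigenvalues, Math. Comp. 83 (2014) 2605--2629.
\bibitem{Liu} X. Liu, A framework of verified eigenvalue bounds for self-adjoint differential operators, Appl. Math. Comput. 267 (2015) 341--355.
\bibitem{MP} A. M{\aa}lqvist, D. Peterseim, Localization of elliptic multiscale problems, Math. Comp. 83 (2014) 2583--2603.
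\bibitem{Hor} L. H\"ormander, Hypoelliptic second order differential equations, Acta Math. 119 (1967) 147--171.
\bibitem{LM} Y. Lu, J. C. Mattingly, Geometric ergodicity of Langevin dynamics with Coulomb interactions, Nonlinearity 33 (2020) 675--699.
\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, Proc. Sixth Berkeley Symp. Math. Statist. Probab. III (1972) 333--359.
\end{thebibliography}
\end{document}
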